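\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=.9in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\Od}{O}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\BDG}{BDG}
\DeclareMathOperator{\blkdiag}{blkdiag}

\title{\bf Overlap-dependent Landscape Thresholds for Low-rank Factorization in Synchronization}
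\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthogonal group synchronization is commonly solved by a rank-$p$ Burer--Monteiro factorization of its semidefinite relaxation. This factorization has no spurious local minima if the dual certificate has a small condition number $\kappa$, whereas spurious second-order critical points orthogonal to the solution appear at $\kappa=2p/(d+1)$. We ask how large $\kappa$ must be for a spurious point to appear \emph{near} the solution. We show that, to leading order in $p/d$, the threshold at average overlap $\rho$ is $(1+\rho)\cdot 2p/(d+1)$ for every $d\geq1$. A warm start that is accurate in mean square therefore doubles the admissible condition number, and no accuracy gains more. If every block has overlap at least $\eta$, the threshold gains a further factor $1/(1-\eta)$, which is sharp for even $d$. The case $d=1$ is exceptional: its threshold has order $p(1-\eta)^{-2}+(1-\eta)^{-3}$. For signed Kuramoto networks, this replaces the half-circle lemma by an arc of length $\kappa^{-1/6}$, up to constants. All our counterexamples are local minimizers.
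\end{abstract}

\section{Preliminaries}

In orthogonal group synchronization, one observes $A_{ij}=O_iO_j^\top+\Delta_{ij}$ and wishes to estimate $O_1,\dots,O_n\in\Od(d)$. The cases $d=1$ and $d=3$ arise in graph clustering and in the registration of point clouds. We collect the observations in a symmetric matrix $A\in\RR^{nd\times nd}$.

\paragraph{Least squares and semidefinite relaxation:}
The least squares estimator maximizes $\lag A,ZZ^\top\rag$ over stacks $Z$ of $n$ orthogonal matrices. Its semidefinite relaxation (SDR) replaces $ZZ^\top$ by any $X\succeq0$ with $X_{ii}=I_d$. Let $\BDG$ denote the symmetrized block-diagonal part. The SDR has the unique solution $ZZ^\top$ whenever the certificate $L=\BDG(AZZ^\top)-A$ satisfies~\cite{L23}
\begin{equation}\label{eq:cert}
L\succeq0,\qquad LZ=0,\qquad \lambda_{d+1}(L)>0,
\end{equation}
where eigenvalues are listed in increasing order. We assume~\eqref{eq:cert} throughout, choose bases so that $Z^\top=[I_d,\dots,I_d]$, and write
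\[
\kappa:=\lambda_{\max}(L)/\lambda_{d+1}(L).
\]
Every $L$ satisfying~\eqref{eq:cert} is the certificate of an instance, namely $A=-L$.

\paragraph{Burer--Monteiro factorization:}
Let $\St(p,d)$ be the set of $d\times p$ matrices with orthonormal rows. Up to an additive constant, the substitution $X=SS^\top$ of~\cite{BM03} gives
\begin{equation}\label{eq:bm}
\min_{S\in\St(p,d)^{\otimes n}} f(S):=\lag L,SS^\top\rag .
\end{equation}
Its global minimizers are the matrices $ZQ$ with $Q\in\St(p,d)$. Put $\Lambda=\BDG(LSS^\top)$ and $H=L-\Lambda$. The point $S$ is \emph{critical} if $HS=0$. It is \emph{second-order critical} if moreover $\lag H,\dot S\dot S^\top\rag\geq0$ for every tangent vector, that is, whenever all $\dot S_iS_i^\top$ are skew-symmetric. We call it \emph{spurious} if it is not a global minimizer.

\paragraph{Analysis of the nonconvex landscape:}
Ling~\cite{L25} discovered that a bound on $\kappa$ alone excludes spurious second-order critical points. For $d=1$, Rakoto Endor and Waldspurger~\cite{EW24} found the optimal condition $\kappa<p$, and McRae~\cite{M25} extended it to normalized Laplacians. For general $d$, Ling~\cite{L26} proved that $\kappa<\alpha_G(p,d)$ suffices, where $\alpha_G(p,d)\sim p/(d+1-1/d)$ as $p\to\infty$. The same paper determines the exact threshold for one class of configurations: the smallest $\kappa$ that allows a second-order critical point with $Z^\top S=0$ is
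\[
\alpha_0:=\frac{2p}{d+1},
\]
and it is attained by ``twisted states''~\cite[Theorem 2.9]{L26}.

The two results of~\cite{L26} are governed by opposite ends of the search space. Twisted states are as far from the solution as possible. For large $p$, however, the supremum that defines $\alpha_G$ is approached by nearly synchronized configurations (the case $v\to0$ in the proof of~\cite[Proposition 2.5]{L26}). This leads to our question:
\begin{center}
\emph{How does the threshold depend on the overlap between $S$ and the solution?}
\end{center}
The answer measures the value of a good initialization once the landscape is no longer benign. An analogous question has been studied in matrix sensing~\cite{ZSL19,ZZ20}, where a sufficiently accurate starting point compensates for any restricted isometry constant below one. For synchronization, local guarantees are available under bounds on the noise~\cite{L23,ZLS23}. We know of no sharp local result in terms of $\kappa$.

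We answer the question to leading order in $p/d$. Mean-square accuracy raises the threshold by a factor that tends to two and no further. Accuracy in every block raises it without bound, at a rate that is different for $d=1$ and $d\geq2$.

\section{Main results}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\sym$ and $\skw$ for the symmetric and skew-symmetric parts, and $\avg$ for the average over $1\leq i\leq n$. The constants $C$, $C_1$ and those implicit in $\gtrsim$ and $\asymp$ are absolute.

\begin{definition}
Let $n^{-1}Z^\top S=MQ$ be a polar decomposition, with $M\succeq0$ and $Q\in\St(p,d)$. The \emph{average overlap} and the \emph{blockwise overlap} of $S$ are
\[
\rho(S):=\lambda_{\min}(M),\qquad
\eta(S):=\max\Big\{0,\ \min_i\lambda_{\min}\big(\sym(S_iQ^\top)\big)\Big\}.
\]
\end{definition}

Here $ZQ$ is a global minimizer closest to $S$. Since $\avg\sym(S_iQ^\top)=M$, a spurious point has $0\leq\eta\leq\rho<1$, and both overlaps vanish if $Q$ is not unique. In terms of errors,
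\begin{equation}\label{eq:errors}
2(1-\rho)=\big\|\avg\,(S_i-Q)(S_i-Q)^\top\big\|,\qquad
2(1-\eta)=\min\big\{2,\ \max_i\|S_i-Q\|^2\big\}.
\end{equation}

\begin{theorem}[\bf Master theorem]\label{thm:main}
Let $p\geq d\geq1$. If $S$ is a spurious second-order critical point of~\eqref{eq:bm} with overlaps $\rho$ and $\eta$, then
\[
\kappa>\frac{1+\rho}{1-\eta}\left(\frac{2p}{d+1}-5\right).
\]
\end{theorem}

Discarding the overlap factor gives the global guarantee $\kappa\leq\alpha_0-5$, within an additive constant of the value proposed in~\cite[Conjecture 2.11]{L26}. For small $p/d$ the global bound of~\cite{L26} is better, as is that of~\cite{EW24} for $d=1$. The following complement applies at every rank and uses only first-order information.

\begin{proposition}\label{prop:first}
If $S$ is a spurious critical point with $\eta>0$, then
\[
\frac{(\kappa+1)^2}{4\kappa}\geq\frac{1+\rho}{1-\eta}.
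\qquad\text{If $d=1$, then also}\qquad
\kappa\geq\frac{8\eta^2(1+\eta)}{(1-\eta)^3}.
\]
\end{proposition}

\subsection{Tightness of the bound and future work}

The factor $(1+\rho)/(1-\eta)$ cannot be improved.

\begin{theorem}\label{thm:tight}
Let $p\geq2d$ and $0\leq\eta\leq\rho<1$.
\begin{enumerate}
\item[(a)] Suppose that $\eta=0$ or that $d$ is even. There is an instance with a spurious local minimizer $S$ such that $\rho(S)\geq\rho$, $\eta(S)\geq\eta$ and
\[
\kappa\leq\frac{1+\rho}{1-\eta}\big(\alpha_0+C\sqrt{\alpha_0}\big).
\]
For $\eta>0$ and odd $d\geq3$, the same holds with the bound multiplied by $(d+1)/d$.
\item[(b)] A square-root term is necessary when $\rho>0$: every spurious second-order critical point with $\rho(S)\geq\rho$ satisfies
\[
\kappa\geq(1+\rho)\Big(\alpha_0+\frac{\rho}{30}\sqrt{\alpha_0}-20\Big).
\]
\end{enumerate}
\end{theorem}

\begin{example}[\bf Localized twisted states]
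For $\eta=0$, the minimizer in (a) has three kinds of blocks. A fraction of about $\rho$ are exactly correct and equal $[I_d,0]$. Most of the others form a twisted state $[0,U]$ in the last $p-d$ columns. A small third group forms a twisted state $[J,0]$ in the first $d$ columns and carries large Lagrange multipliers. The fraction of incorrect blocks can be sent to zero while $\kappa$ stays bounded.
\end{example}

For $\eta>0$, the construction rotates the blocks by a small angle inside $\Od(d)$. No such rotation exists for $d=1$, and the exponent changes.

\begin{theorem}[\bf The case $d=1$]\label{thm:sphere}
Let $d=1$, $p\geq2$ and $0\leq\eta\leq\rho<1$. The infimum of $\kappa$ over all instances having a spurious second-order critical point with $\rho(S)\geq\rho$ and $\eta(S)\geq\eta$ is
\[
\asymp\ \frac{p}{(1-\eta)^2}+\frac1{(1-\eta)^3}.
\]
The same is true for spurious local minimizers.
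\end{theorem}

\begin{table}[h!]
\centering
\caption{Smallest condition number that allows a spurious second-order critical point. Asymptotics are for $p/d\to\infty$.}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l}
\hline
Reference & Configurations & Threshold\\ \hline
\cite{EW24,M25} & all, $d=1$ & $p$\\
\cite{L26} & $Z^\top S=0$ & $\alpha_0$\\ \hline
This work & $\rho(S)\geq\rho>0$ & $(1+\rho)\alpha_0+\Theta_\rho(\sqrt{\alpha_0})$\\
This work & also $\eta(S)\geq\eta$, $d$ even & $(1+o(1))\,\alpha_0\,(1+\rho)/(1-\eta)$\\
This work & also $\eta(S)\geq\eta$, $d=1$ & $\asymp p(1-\eta)^{-2}+(1-\eta)^{-3}$\\ \hline
\end{tabular}
\end{table}

We have not optimized the absolute constants. The exact thresholds at small ranks remain open, as does the leading constant for odd $d$ and $\eta>0$.

\subsection{Applications}

\paragraph{Application 1: warm starts.}
For large $\kappa$, a globally benign landscape requires rank $p\approx\kappa(d+1)/2$ in the worst case. An accurate initialization halves this rank.

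\begin{corollary}
Let $0<\epsilon\leq1$ and $\kappa\leq(2-\epsilon)(\alpha_0-5)$. Suppose that $\|S^0-ZQ\|_F^2\leq\epsilon n/\kappa$ for some $Q\in\St(p,d)$. Then every second-order critical point $S$ with $f(S)\leq f(S^0)$ is a global minimizer.

Conversely, let $p\geq2d$ and $\delta>0$. Some instance with $\kappa\leq2(\alpha_0+C\sqrt{\alpha_0})$ has a spurious local minimizer $S$ with $\min_Q\|S-ZQ\|_F^2\leq\delta n$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, a spurious second-order critical point has $\rho<1-\epsilon$. Hence
\[
f(S)\geq n\lambda_{d+1}(L)(d-\|M\|_F^2)\geq n\lambda_{d+1}(L)(1-\rho^2)>\epsilon n\lambda_{d+1}(L)\geq f(S^0).
\]
For the converse, apply Theorem~\ref{thm:tight}(a) with $\eta=0$ and $\rho$ close to $1$. By~\eqref{eq:errors}, $\|S-ZQ\|_F^2\leq2nd(1-\rho)$.
\end{proof}

\paragraph{Application 2: blockwise isolation of the solution.}
Theorem~\ref{thm:main} and Proposition~\ref{prop:first} give $(1-\eta)\kappa\geq\max\{1,\alpha_0-5\}\geq\alpha_0/6$. Thus every spurious second-order critical point satisfies
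\[
\max_i\|S_i-Q\|\geq\sqrt{\alpha_0/(3\kappa)},
\]
independently of $n$. By Theorem~\ref{thm:tight}, this radius has the correct order when $d\geq2$, $p\geq2d$ and $\kappa\geq C\alpha_0$. For $d=1$ and $\kappa\geq Cp$, the correct order is
\[
\max\big\{(p/\kappa)^{1/4},\ \kappa^{-1/6}\big\}.
\]
For $d=1$, extra columns therefore begin to enlarge the radius only at $p\asymp\kappa^{1/3}$.

\paragraph{Application 3: signed Kuramoto networks.}
For $(p,d)=(2,1)$, the critical points are the equilibria of $\dot\theta_i=\sum_ja_{ij}\sin(\theta_j-\theta_i)$, and $L$ is the Laplacian of $(a_{ij})$. On a connected network with nonnegative weights, an equilibrium contained in an open half circle is synchronous. This is the half-circle lemma; see, e.g.,~\cite{ABK22}. Proposition~\ref{prop:first} gives a substitute for weights of both signs. If all phases of an equilibrium are within $\theta<\pi/2$ of the mean phase, and
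\[
\kappa<\frac{8\cos^2\theta\,(1+\cos\theta)}{(1-\cos\theta)^3},
\]
then the equilibrium is synchronous. The right side is asymptotic to $128\,\theta^{-6}$ as $\theta\to0$. By Theorem~\ref{thm:sphere}, the exponent $6$ is optimal even for local minima of the energy.

\subsection{Roadmap of the proof}

\paragraph{Shifted tangent vectors.}
For the lower bounds, scale $L$ so that $\lambda_{d+1}(L)=1$, and rotate $S$ so that $Q=[I_d,0]$. Write
\[
S_i=[R_i,Y_i],\qquad \avg R_i=M,\qquad\avg Y_i=0,\qquad\Theta_i:=I_d-\sym R_i\succeq0 .
\]
Let $\Lambda_i$ be the blocks of $\Lambda$. For a spurious critical point, set
\[
V:=d-\|M\|_F^2>0,\qquad \ell:=\Big(\frac{\avg\|\Lambda_i\|_F^2}{V}\Big)^{1/2},\qquad x:=\frac{2(p-d)}{d+1}>\alpha_0-2 .
\]
The average overlap enters through
\begin{equation}\label{eq:V}
V=\Tr\big((I_d+M)(I_d-M)\big)\geq(1+\rho)\avg\Tr\Theta_i .
\end{equation}

As in~\cite{MB24,L25,L26}, we test the Hessian with one Gaussian matrix shared by all blocks. We support this matrix on the last $p-d$ columns. Before projecting onto the tangent space, we subtract a matrix of the form $SB$, which $H$ annihilates. This changes the normal component that the projection removes, and it is the size of that component which is multiplied by $\kappa$.

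\begin{lemma}\label{lem:second}
Let $S$ be a spurious second-order critical point and $p>d$. Let $F_i=I_d-\gamma R_i$, where $0\leq\gamma\leq1$ and $\|F_i\|\leq3/2$ for all $i$. Put
\[
\xi_i:=\tfrac12\big(\|F_i\|_F^2\|Y_i\|_F^2+\|F_i^\top Y_i\|_F^2\big).
\]
If $\avg\xi_i\leq\frac{d+1}2\,sV$, then
\begin{equation}\label{eq:key}
x\Big(1+\frac{\ell^2-1}{\kappa+1}\Big)\leq\kappa s+\frac{11}4\ell\sqrt s,
\qquad\text{and hence}\qquad(\kappa+1)s>x-2 .
\end{equation}
\end{lemma}

Two values of the shift suffice.

\begin{lemma}\label{lem:point}
For $\gamma=\frac12$, we have $\xi_i\leq\big(\frac{d+1}2-\frac14\|R_i\|_F^2\big)\Tr\Theta_i$. For $\gamma=1$, we have $\xi_i\leq\frac{d+1}2\|\Theta_i\|\Tr\Theta_i$ and $\|F_i\|^2\leq2\|\Theta_i\|$.
\end{lemma}

\paragraph{Construction of the certificate.}
For the upper bounds, we choose $S$ and its multipliers first and then fit $L$ to them. This order of construction is that of~\cite{WW20}, and minimizing $\kappa$ for a fixed $S$ is the program studied in~\cite{EW24,L26}. We reduce the task to three moment conditions on one random block.

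\begin{lemma}\label{lem:realize}
Let $K>1$, and let $(T,\lambda)$ be a random element of $\St(p,d)\times[-K/2,K/2]$. Put $\bar T=\E T$, $\mu=1-\lambda/K$ and $\omega=\E(\mu^{-1}-1)$. Assume that
\begin{enumerate}
\item[(i)] $\E\lambda T=0$;
\item[(ii)] $\E\big[((K+1)\lambda-\lambda^2)\,T^\top T\big]\succ K\big(\E T^\top T-\bar T^\top\bar T\big)$;
\item[(iii)] for every nonzero $\Phi\in\RR^{d\times p}$ and every symmetric $B\in\RR^{p\times p}$,
\[
\E\,\mu\big\|\mu^{-1}\sym(\Phi T^\top)+TBT^\top\big\|_F^2>\omega\|\Phi\|_F^2 .
\]
\end{enumerate}
Then for all large $n$ there is an $L$ satisfying~\eqref{eq:cert}, with nonzero eigenvalues in $[1,K]$, that has a spurious local minimizer $S$. The blocks of $S$ lie in the support of $T$, and $\avg S_i\to\bar T$ as $n\to\infty$. Moreover, $\Lambda\prec KI$ and
\begin{equation}\label{eq:strict}
\lag H,\dot S\dot S^\top\rag>0\quad\text{for every tangent $\dot S$ not of the form $SB$, $B\in\RR^{p\times p}$.}
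\end{equation}
\end{lemma}

\section{Proof}

Sections~\ref{ss:support} and~\ref{ss:lower} prove the lower bounds. Section~\ref{ss:realize} proves Lemma~\ref{lem:realize}, which Sections~\ref{ss:tight} and~\ref{ss:sphere} then apply.

\subsection{Supporting lemmas}\label{ss:support}

Let $P_\perp=I-n^{-1}ZZ^\top$. For a stack $W$ of $n$ blocks, write $L[W]=n^{-1}\lag L,WW^\top\rag$, define $H[W]$ likewise, and put $\Var W=n^{-1}\|P_\perp W\|_F^2$. Then
\[
\Var W\leq L[W]\leq\kappa\Var W,\qquad \Var S=V.
\]
At a critical point, $LS=\Lambda S$. It follows that
\begin{equation}\label{eq:first}
\avg\Lambda_iS_i=0,\qquad L[S]=\avg\Tr\Lambda_i,\qquad n^{-1}\|LS\|_F^2=\ell^2V .
\end{equation}
We have $L^2\succeq P_\perp$ and, as in the classical proof of the Kantorovich inequality, $(\kappa P_\perp-L)(L-P_\perp)\succeq0$. Pairing both with $SS^\top$ gives
\begin{equation}\label{eq:kant}
\ell\geq1,\qquad \frac{L[S]}V\geq\frac{\kappa+\ell^2}{\kappa+1}.
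\end{equation}
If $\Phi$ has uncorrelated entries of mean zero and variance one, and $D,E$ have $d$ rows, then expanding in the entries of $\Phi$ gives
\begin{equation}\label{eq:gauss}
\E\|\sym(D\Phi E^\top)\|_F^2=\tfrac12\big(\|D\|_F^2\|E\|_F^2+\|D^\top E\|_F^2\big).
\end{equation}
The right side is at most $\frac{d+1}2\|D\|_F^2\|E\|^2$, and also at most $\frac{d+1}2\|D\|^2\|E\|_F^2$.

\begin{proof}[\bf Proof of Lemma~\ref{lem:second}]
Let $\Phi\in\RR^{d\times(p-d)}$ be standard Gaussian, and define
\[
X_i=\sym(F_i\Phi Y_i^\top),\qquad \dot S_i=[0,F_i\Phi]-X_iS_i,\qquad W_i=[0,\Phi]-X_iS_i .
\]
The matrix $\dot S_iS_i^\top=F_i\Phi Y_i^\top-X_i$ is skew-symmetric, so $\dot S$ is tangent. Also
\[
W-\dot S=\gamma S\begin{bmatrix}0&\Phi\\0&0\end{bmatrix},
\]
so $HS=0$ gives $H[W]=H[\dot S]\geq0$. Since $LZ=0$, we have $L[W]\leq\kappa\avg\|X_i\|_F^2$. Expanding $W_iW_i^\top$ gives
\[
\lag\Lambda_i,W_iW_i^\top\rag=\lag\Lambda_i,\Phi\Phi^\top\rag-\lag X_i,X_i'\rag,
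\]
where
\[
X_i':=\sym\big(\Lambda_i(2\Phi Y_i^\top-X_i)\big)
=\sym\big(\Lambda_i(2I_d-\tfrac12F_i)\Phi Y_i^\top\big)-\tfrac12\sym\big(F_i\Phi(\Lambda_iY_i)^\top\big).
\]
Now $\|2I_d-\frac12F_i\|\leq2$, $\|F_i\|\leq\frac32$ and $\|Y_i\|\leq1$. By~\eqref{eq:gauss} and the triangle inequality,
\[
\E\|X_i\|_F^2=\xi_i,\qquad\big(\E\|X_i'\|_F^2\big)^{1/2}\leq\Big(2+\frac34\Big)\sqrt{\frac{d+1}2}\,\|\Lambda_i\|_F .
\]
Take expectations in $H[W]\geq0$. With $\E\Phi\Phi^\top=(p-d)I_d$ and Cauchy--Schwarz, we obtain
\[
(p-d)L[S]\leq\frac{d+1}2\,V\Big(\kappa s+\frac{11}4\ell\sqrt s\Big).
\]
Together with~\eqref{eq:kant}, this proves the first inequality in~\eqref{eq:key}.

The second is clear if $(\kappa+1)s\geq x$. Otherwise $x/(\kappa+1)>s$, and the first inequality and $\ell\geq1$ give
\[
(\kappa+1)s\geq x+s\ell^2-\frac{11}4\ell\sqrt s\geq x-\frac{121}{64}>x-2.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:point}]
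We omit the index $i$. Put $r=\|R\|_F^2$ and recall that $YY^\top=I_d-RR^\top$.

For $\gamma=\frac12$, we have $\|F\|_F^2=\Tr\Theta+r/4$ and $\|Y\|_F^2=d-r=2\Tr\Theta-\|I_d-R\|_F^2$. Hence
\[
\|F\|_F^2\|Y\|_F^2=(d-r)\Tr\Theta+\frac r4(d-r)\leq\Big(d-\frac r2\Big)\Tr\Theta .
\]
Let $\sigma_j\in[0,1]$ be the singular values of $R$. Since $\Tr(RR^\top R)\leq\sum_j\sigma_j^3$,
\begin{align*}
\|F^\top Y\|_F^2&=\Tr\Theta-\tfrac34r+\Tr(RR^\top R)-\tfrac14\|RR^\top\|_F^2\\
&\leq\Tr\Theta-\tfrac14\sum_j\sigma_j^2(1-\sigma_j)(3-\sigma_j)\leq\Tr\Theta .
\end{align*}
Averaging the two bounds proves the first claim.

For $\gamma=1$, we have $FF^\top+YY^\top=2\Theta$, which bounds $\|F\|$. The inequality $4\lag u,v\rag\leq\|u+v\|^2$, applied to the matrices $FF^\top$, $YY^\top$ and to their traces, gives
\[
\xi\leq\tfrac12\big((\Tr\Theta)^2+\|\Theta\|_F^2\big)\leq\tfrac{d+1}2\|\Theta\|\Tr\Theta.\qedhere
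\]
\end{proof}

\subsection{Lower bounds on the condition number}\label{ss:lower}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
The claim is trivial for $p=d$, so let $p>d$. If $\eta=0$, take $\gamma=\frac12$. If $\eta>0$, take $\gamma=1$ and note that $\|\Theta_i\|\leq1-\eta$. In both cases, Lemma~\ref{lem:point} and~\eqref{eq:V} show that Lemma~\ref{lem:second} applies with
\[
s=\frac{1-\eta}{1+\rho}\leq1 .
\]
Therefore $\kappa s>x-3>\alpha_0-5$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:first}]
With $s$ as above, $\avg\|\Theta_i\|_F^2\leq(1-\eta)\avg\Tr\Theta_i\leq sV$. By~\eqref{eq:first},
\[
L[S]=\avg\lag\Lambda_i,\Theta_i\rag\leq\ell\sqrt s\,V.
\]
By~\eqref{eq:kant}, $L[S]\geq2\ell\sqrt\kappa\,V/(\kappa+1)$. This proves the first claim.

For $d=1$, write $S_i=(c_i,y_i)$, where $c_i\geq\eta>0$, and put $h_i=(1-c_i)^2/c_i$. The vector
\[
\dot S_i=(c_i-c_i^{-1},\,y_i)=(2c_i-2-h_i,\,y_i)
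\]
is tangent. Hence
\[
0=n^{-1}\lag LS,\dot S\rag=L[y]+2L[c-h/4]-\tfrac18L[h].
\]
Since $\avg y_i=0$ and $\|y_i\|^2=1-c_i^2$, it follows that
\[
8\avg\|y_i\|^2\leq\kappa\avg h_i^2\leq\kappa\,\frac{(1-\eta)^3}{\eta^2(1+\eta)}\avg\|y_i\|^2 .
\]
Finally, $y\neq0$ because $S$ is spurious and all $c_i$ are positive.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:tight}(b)]
We may assume that $\rho=\rho(S)$. We keep the slack in Lemma~\ref{lem:point}. Put
\[
e_i=d^{-1}\|R_i\|_F^2\Tr\Theta_i,\qquad\delta=V^{-1}\avg e_i .
\]
Then Lemma~\ref{lem:second} applies with $\gamma=\frac12$ and $s=\frac1{1+\rho}-\frac\delta4$. We show that $\delta$ and $\ell$ cannot both be small. First,
\begin{equation}\label{eq:slack}
\|(I_d-R_i)R_i^\top\|_F^2\leq8e_i,\qquad\lag R_i,I_d-R_i\rag\leq2\sqrt{e_i\Tr\Theta_i}.
\end{equation}
If $\|R_i\|_F^2\geq d/4$, this follows by bounding the left sides by $2\Tr\Theta_i$ and $\Tr\Theta_i$. Otherwise $\Tr\Theta_i\geq d/2$, and it follows by bounding them by $4\|R_i\|_F^2$ and $\sqrt d\,\|R_i\|_F$.

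By~\eqref{eq:first} and~\eqref{eq:slack},
\[
\Var R\leq L[R]=\avg\lag\Lambda_i,(R_i-I_d)R_i^\top\rag\leq\ell\sqrt{8\delta}\,V.
\]
Consequently
\[
\frac{\rho V}2\leq\Tr(M-M^2)=\Var R+\avg\lag R_i,I_d-R_i\rag\leq(\sqrt8\,\ell+2)\sqrt\delta\,V,
\]
and so $\ell\sqrt\delta\geq\rho/10$.

If $\kappa+1\leq4x$, then~\eqref{eq:key} gives
\[
\frac\kappa{1+\rho}\geq x+\frac{\kappa\delta}4+\frac{\ell^2-1}4-\frac{11}4\ell
\geq x+\frac{\kappa\delta}4+\frac{\ell^2}8-16\geq x+\frac\rho{30}\sqrt\kappa-16 .
\]
The claim follows from $x>\alpha_0-2$ and $\kappa>\alpha_0-5$. If instead $\kappa+1>4x$, then $\kappa/(1+\rho)\geq2\alpha_0-5$, which also suffices.
\end{proof}

\subsection{Construction of the certificate}\label{ss:realize}

Our critical points need not be isolated, even up to a global rotation. We therefore verify local minimality directly.

\begin{lemma}\label{lem:locmin}
A critical point satisfying~\eqref{eq:strict} is a local minimizer.
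\end{lemma}

\begin{proof}
For feasible $S'$, we have $f(S')-f(S)=nH[S']$. Suppose that feasible points $S^k\to S$ have $H[S^k]<0$. Write $S^k=SB_k+W_k$ with $S^\top W_k=0$. Then $SB_k\to S$, $W_k\to0$ and $H[W_k]<0$. Along a subsequence, $W_k/\|W_k\|_F\to W$, where $W\neq0$, $S^\top W=0$ and $H[W]\leq0$.

Let $D$ be symmetric and block diagonal with $S^\top DS=0$. By feasibility,
\[
\lag D(2SB_k+W_k),W_k\rag=\lag DS^k,S^k\rag=\Tr D=\lag DS,S\rag=0 .
\]
Dividing by $\|W_k\|_F$ and passing to the limit gives $\lag DS,W\rag=0$. These matrices $DS$ are exactly the normal vectors at $S$ that are orthogonal to every $SB$. Hence $W+SB$ is tangent for some $B$. Its columns do not all lie in the range of $S$, and $H[W+SB]=H[W]\leq0$. This contradicts~\eqref{eq:strict}.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:realize}]
{\bf Step 1: reduction to $n$ equally likely atoms.}
Draw independent copies $(S_i,\lambda_i')$ of $(T,\lambda)$. Fix a realization in the support for which the empirical averages used below converge. On the span of the support of $T$, the operator $D\mapsto\avg\lag D,S_i\rag S_i$ converges to an invertible one, and $\avg\lambda_i'S_i\to0$. Thus there are $D_n\to0$ such that $\lambda_i=\lambda_i'-\lag D_n,S_i\rag$ satisfies $\avg\lambda_iS_i=0$. For large $n$, all $\mu_i=1-\lambda_i/K$ are positive, and (ii) holds for the empirical law.

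Let $\mathcal N$ be the space of symmetric $B$ with $TBT^\top=0$ on the support of $T$. The difference of the two sides of (iii) is a quadratic form in $(\Phi,B\bmod\mathcal N)$, and it is positive definite. The empirical forms are defined on the same space and converge to it, so (iii) also persists. From now on, $\bar T$ and $\omega$ refer to the empirical law of $(S_i,\lambda_i)$.

\smallskip\noindent{\bf Step 2: the matrix $L$.}
Define
\[
N_i=\mu_iS_i-\bar T,\qquad G=n^{-1}N^\top S=\avg\mu_iS_i^\top S_i-\bar T^\top\bar T .
\]
By (i), $Z^\top N=0$. Expanding $\mu_i$ shows that $K^2\big((1-K^{-1})G-n^{-1}N^\top N\big)$ is the difference of the two sides of (ii). Hence $G\succ0$ and $n^{-1}NG^{-1}N^\top\preceq(1-K^{-1})P_\perp$. Set
\[
L=K\big(P_\perp-n^{-1}NG^{-1}N^\top\big).
\]
Then $P_\perp\preceq L\preceq KP_\perp$ and $(LS)_i=K(S_i-\bar T-N_i)=\lambda_iS_i$. So $S$ is critical, with $\Lambda_i=\lambda_iI_d\prec KI_d$. It is spurious because (ii) forces $S^\top LS=\sum_i\lambda_iS_i^\top S_i\succ0$.

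\smallskip\noindent{\bf Step 3: the Hessian.}
For a tangent vector $W$, put
\[
\bar W=\avg W_i,\qquad B=n^{-1}G^{-1}N^\top W,\qquad\Phi=\bar W-\bar TB,\qquad b=\|\bar W\|_F^2+\lag B,GB\rag .
\]
The matrices $E_i:=\Phi+\mu_iS_iB=\bar W+N_iB$ satisfy
\[
\avg\lag W_i,E_i\rag=b,\qquad\avg\mu_i^{-1}\|E_i\|_F^2=b+\omega\|\Phi\|_F^2.
\]
Therefore
\begin{equation}\label{eq:hess}
K^{-1}H[W]=\avg\mu_i\|W_i\|_F^2-b=\avg\mu_i\|W_i-\mu_i^{-1}E_i\|_F^2-\omega\|\Phi\|_F^2 .
\end{equation}
The map $D\mapsto\sym(DS_i^\top)$ is a contraction that vanishes at $W_i$, so
\[
\|W_i-\mu_i^{-1}E_i\|_F\geq\|\mu_i^{-1}\sym(\Phi S_i^\top)+S_i(\sym B)S_i^\top\|_F .
\]
If $\Phi\neq0$, then $H[W]>0$ by (iii). If $\Phi=0$, then~\eqref{eq:hess} is positive unless $W=SB$. This proves~\eqref{eq:strict}, and Lemma~\ref{lem:locmin} completes the proof.
\end{proof}

In both constructions below, $T=[R,Y]$ and the law of $(T,\lambda)$ is invariant under $Y\mapsto-Y$. Then both sides of (ii) are block diagonal. With $\Phi=[\Phi_1,\Phi_2]$ and $B$ partitioned accordingly, the left side of (iii) equals $\mathcal Q_1+\mathcal Q_2$, where
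\begin{equation}\label{eq:split}
\begin{aligned}
\mathcal Q_1&=\E\,\mu\big\|\mu^{-1}\sym(\Phi_1R^\top)+RB_{11}R^\top+YB_{22}Y^\top\big\|_F^2,\\
\mathcal Q_2&=\E\,\mu\big\|\sym\big((\mu^{-1}\Phi_2+2RB_{12})Y^\top\big)\big\|_F^2 .
\end{aligned}
\end{equation}
Also, $|\lambda|\leq K/2$ implies
\begin{equation}\label{eq:omega}
|\mu^{-1}-1|\leq2|\lambda|/K,\qquad K\omega\leq\E\lambda+2\E\lambda^2/K .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:tight}(a)}\label{ss:tight}

\noindent{\bf Step 1: the random block.}
Suppose first that $\eta=0$ or that $d$ is even. Let $U$ be uniform on $\St(p-d,d)$, and let $O$ be independent and uniform on $\Od(d)$. If $\eta=0$, put $J=O$. Otherwise, put $J=OJ_0O^\top$ for a fixed skew-symmetric orthogonal matrix $J_0$. In both cases, $J$ is orthogonal, $J$ and $-J$ have the same law, and $\eta(J+J^\top)=0$. Moreover,
\begin{equation}\label{eq:J}
\E\|\sym(J^\top\Psi)\|_F^2\geq\tfrac12\|\skw\Psi\|_F^2\qquad\text{for all }\Psi\in\RR^{d\times d}.
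\end{equation}
For $J=O$, this follows from~\eqref{eq:gauss}. In the other case, $\sym(J\sym\Psi)$ anticommutes with $J$ and $\sym(J\skw\Psi)$ commutes with $J$, so the two are orthogonal. The second has the same norm as the projection of $\skw\Psi$ onto the skew-symmetric matrices commuting with $J$, a space of dimension $d^2/4$. Since $\Od(d)$ acts irreducibly on skew-symmetric matrices, the mean of this projection is $\frac{d}{2(d-1)}$ times the identity. This gives~\eqref{eq:J}.

Set
\begin{gather*}
z=1-\eta,\qquad t=\frac1{\sqrt x+24},\qquad m=\frac{(1-t)(1-\rho)}z,\qquad\bar\rho=1-mz,\\
a=\bar\rho+15t,\qquad K=\frac{1+\bar\rho+44t}{(1-t)\,z\,t^2}.
\end{gather*}
Then $m\leq1-t$, $\rho<\bar\rho\leq\rho+t$ and $a\leq2$. Since $1\leq x\leq\alpha_0$, we have $K\leq\frac{1+\rho}{1-\eta}(\alpha_0+C\sqrt{\alpha_0})$. Choose one of the following three types, independently of $(J,U)$:
\[
\renewcommand{\arraystretch}{1.3}
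\begin{array}{c|c|c|c}
\text{type}&\text{probability}&T=[R,Y]&\lambda\\ \hline
0&1-m&[I_d,\ 0]&-\eta m(1+a)/(1-m)\\
1&mt&[\eta I_d+\sqrt{1-\eta^2}\,J,\ 0]&a/t\\
2&m(1-t)&[\eta I_d+\sqrt{\eta z}\,J,\ \sqrt z\,U]&1/(1-t)
\end{array}
\]
For these types, $RR^\top=R^\top R$ equals $I_d$, $I_d$ and $\eta I_d$, respectively, so $T\in\St(p,d)$. We have $\bar T=[\bar\rho I_d,0]$, and (i) holds. Furthermore, $|\lambda|\leq3/t$, $\E\lambda^2\leq14m/t$ and $K\geq1/(zt^2)$. Thus
\begin{equation}\label{eq:moments}
\E\lambda=mz(1+a),\qquad|\lambda|/K\leq3zt\leq\tfrac18,\qquad\E\lambda^2/K\leq14mzt .
\end{equation}

\noindent{\bf Step 2: condition (ii).}
Only type 2 contributes to the lower diagonal block. There (ii) reads $(\lambda-1)(K-\lambda)>0$, which holds. For the upper block,
\[
\E\lambda R^\top R=mza\,I_d,\qquad\E R^\top R-\bar\rho^2I_d=mz(\bar\rho+t)I_d .
\]
So (ii) follows from $a=\bar\rho+15t$ and~\eqref{eq:moments}.

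\smallskip\noindent{\bf Step 3: condition (iii).}
By~\eqref{eq:omega} and~\eqref{eq:moments},
\begin{equation}\label{eq:omega2}
\omega\leq K^{-1}mz(1+\bar\rho+43t)<m(1-t)z^2t^2 .
\end{equation}
Let $\mu_{(j)}$ be the value of $\mu$ on type $j$. Then $\mu_{(0)}\geq1$, $\frac12\leq\mu_{(1)},\mu_{(2)}\leq1$ and $|\mu_{(j)}^{-1}-1|\leq6zt$.

For fixed $\Psi,D\in\RR^{d\times(p-d)}$, identity~\eqref{eq:gauss} gives $\E\|\sym(\Psi U^\top)\|_F^2=\|\Psi\|_F^2/x$. Conditionally on type 2,
\[
\E\|\Psi+RD\|_F^2=z\|\Psi\|_F^2+\eta\|\Psi+D\|_F^2 .
\]
Since $1/x\geq t^2$, these two identities yield
\[
\mathcal Q_2\geq m(1-t)z^2t^2\|\Phi_2\|_F^2.
\]
In $\mathcal Q_1$, discard type 2 and conjugate the matrix of type 1 by the orthogonal matrix $R$. Put $\Sigma=\sym\Phi_1$. By the symmetry of $J$ and~\eqref{eq:J},
\[
\mathcal Q_1\geq\frac{mt}2\Big(\|\mu_{(0)}^{-1}\Sigma+B_{11}\|_F^2+\|\eta\mu_{(1)}^{-1}\Sigma+B_{11}\|_F^2+z\|\skw\Phi_1\|_F^2\Big).
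\]
We have $\mu_{(0)}^{-1}-\eta\mu_{(1)}^{-1}\geq z(1-12t)\geq z/2$, so the first two squared norms sum to at least $z^2\|\Sigma\|_F^2/8$. Hence
\[
\mathcal Q_1\geq\frac{mtz^2}{16}\|\Phi_1\|_F^2\geq mz^2t^2\|\Phi_1\|_F^2 .
\]
Comparison with~\eqref{eq:omega2} proves (iii).

Lemma~\ref{lem:realize} now gives spurious local minimizers with $\kappa\leq K$ and $\rho(S)\to\bar\rho>\rho$. If $\eta>0$, then $\sym R\succeq\eta I_d$ on every type and $Q\to[I_d,0]$, so $\liminf\eta(S)\geq\eta$. To obtain $\eta(S)\geq\eta$, run the construction with slightly larger $\rho$ and $\eta$, and increase $C$ by one.

\smallskip\noindent{\bf Step 4: odd $d\geq3$.}
Take the instance $(L',S')$ just constructed for $(p-1,d-1)$. Put $S_i=\blkdiag(S_i',1)$. Let $L$ act as $L'$ on the old rows and as $K(I_n-n^{-1}\mathbf 1\mathbf 1^\top)$ on the new rows. Then $\kappa\leq K$, the point $S$ is critical, and its overlaps are those of $S'$. Its tangent vectors are
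\[
\dot S_i=\begin{bmatrix}\dot S_i'&-S_i'v_i\\ v_i^\top&0\end{bmatrix},\qquad\dot S'\text{ tangent at }S',\quad v_i\in\RR^{p-1}.
\]
Let $\bar v=\avg v_i$ and $w_i=S_i'(v_i-\bar v)$. Since $H'S'=0$ and $L'\succeq0$,
\[
H[\dot S]=H'[\dot S']+H'[w]+K\avg\|v_i-\bar v\|^2
\geq H'[\dot S']+\avg\big(K-\max\{\lambda_i,0\}\big)\|v_i-\bar v\|^2 .
\]
This is positive unless $\dot S'=S'B'$ and all $v_i$ are equal, in which case $\dot S$ has the form $SB$. So Lemma~\ref{lem:locmin} applies. Finally, $2(p-1)/d\leq\frac{d+1}d\alpha_0$. \qed

\subsection{Proof of Theorem~\ref{thm:sphere}}\label{ss:sphere}

Put $z=1-\eta$.

\smallskip\noindent{\bf Part I: the lower bound.}
We may assume that $\eta=\eta(S)$. If $\eta>0$, take $\gamma=1$. Then $\xi_i=(1-c_i)^2\|y_i\|^2$, so $\avg\xi_i\leq z^2V$. If $\eta=0$, the choice $\gamma=\frac12$ gives the same bound. Lemma~\ref{lem:second} yields
\[
(\kappa+1)z^2>p-3.
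\]
Also $z^{-3}\leq8\kappa$: this is trivial for $\eta\leq\frac12$, and follows from Proposition~\ref{prop:first} otherwise. Hence
\[
pz^{-2}+z^{-3}\leq\kappa+1+4z^{-3}\leq34\kappa .
\]

\noindent{\bf Part II: the construction.}
Let $m=1-\rho$ and $K=C(pz^{-2}+z^{-3})$, with $C$ large. With probability $1-m$, take $T=(1,0)$ and $\lambda=0$. Otherwise, take
\[
T=\big(c,\sqrt{1-c^2}\,U\big),\qquad c=1-zu,
\]
where $u$ is uniform on $\{\frac14,\frac12,\frac34\}$ and $U$ is an independent uniform unit vector in $\RR^{p-1}$. Note that $c>\eta$ and $c\geq\frac14$. Write $\E'$ for the expectation conditional on this second case. There, let $\lambda$ be the function of $u$ determined by
\[
\E'\lambda=6z,\qquad\E'\lambda u=6,\qquad\E'\lambda u^2=9/z .
\]
The matrix of this linear system is fixed and invertible, so $|\lambda|\leq C_1/z$. For large $C$,
\[
|\lambda|\leq K/2,\qquad\lambda^2/K\leq z/2,\qquad|\mu^{-1}-1|\leq2C_1z^2/C .
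\]

The defining equations give $\E'\lambda c=0$ and $\E'\lambda c^2=\E'\lambda(1-c^2)=3z$. In particular, (i) holds. Both diagonal blocks in (ii) are multiples of the identity. The first coordinate of $T$ has variance at most $mz^2$, and $\E\|Y\|^2\leq2mz$. Both are less than $m(3z-z/2)$, which proves (ii). By~\eqref{eq:omega},
\begin{equation}\label{eq:omega3}
\omega\leq\frac{7mz}K\leq\frac{7m}C\min\{z^3/p,\ z^4\}.
\end{equation}

For large $C$, the three values of $1/(\mu c)$ are at least $z/8$ apart, and $\mu c^2(1-c^2)\gtrsim z$. Thus
\[
\mathcal Q_2=\frac m{p-1}\,\E'\mu c^2(1-c^2)\Big\|\frac{\Phi_2}{\mu c}+2B_{12}\Big\|^2\gtrsim\frac{mz^3}p\|\Phi_2\|^2 .
\]
By Jensen's inequality in $U$, there are real numbers $b_0,b_1$, depending on $B$, such that
\[
\mathcal Q_1\geq m\,\E'\mu\big(\Phi_1c/\mu+b_1c^2+b_0\big)^2 .
\]
Take the second divided difference at the three values of $w=c^2$, which are at least $z/8$ apart. It annihilates $b_1w+b_0$, and its value on $\sqrt w$ is at most $-\frac18$. Therefore $|\Phi_1c+b_1c^2+b_0|\gtrsim z^2|\Phi_1|$ at one of the three points. Replacing $\Phi_1c$ by $\Phi_1c/\mu$ changes this by at most $2C_1z^2|\Phi_1|/C$. So $\mathcal Q_1\gtrsim mz^4\Phi_1^2$ for large $C$.

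The implicit constants do not depend on $C$, so~\eqref{eq:omega3} gives (iii) once $C$ is large enough. The first coordinate of $T$ always exceeds $\eta$, and its mean exceeds $\rho$. For large $n$, Lemma~\ref{lem:realize} therefore gives a spurious local minimizer with $\rho(S)\geq\rho$, $\eta(S)\geq\eta$ and $\kappa\leq K$. \qed

\end{document}
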